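\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\iv}{^{-1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Randomized Preconditioning for Optimal Control with Stable Dynamics:\\ Almost Optimal Matrix-Free Parallel Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iterative solvers for the block tridiagonal systems of optimal control suit parallel hardware because they only apply single blocks to vectors. For a horizon $N$, stair-preconditioned conjugate gradients need on the order of $N^2$ such operations in the worst case, even for stable dynamics. Assuming bounded transition matrices and uniformly well-conditioned state costs, we determine the best possible number of rounds of single-stage operations on $P$ processors, up to a factor $N^{o(1)}$.
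We first construct a randomized multilevel method that reaches relative root-mean-square error $\varepsilon$ in $(N+N^{3/2}/P)N^{o(1)}\log(1/\varepsilon)$ rounds, with or without convex input constraints.
We then prove that, for large blocks, no algorithm improves on this by more than the factor $N^{o(1)}$.
We finally show, again for large blocks, that deterministic methods with a data-independent schedule need $N^{2-o(1)}$ operations to finish in $N^{1+o(1)}$ rounds.
\end{abstract}

\section{Introduction}
Model predictive control and trajectory optimization repeatedly solve optimal control problems (OCPs) with linear dynamics. In the linear-quadratic (LQ) case, eliminating states and inputs leaves a positive definite block tridiagonal system with $N$ diagonal blocks of size $n$. Factorizing it takes $\mathcal{O}(Nn^3)$ operations, sequentially or in parallel~\cite{schwan}. Iterative methods rely instead on block matrix-vector products (\texttt{gemv}), and they treat all stages at once. This has made the preconditioned conjugate gradient method (PCG) attractive on GPUs~\cite{adabag,bu}.

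Yang, Ohtsuka, Plancher and Jones~\cite{yang} found the optimal weights in a family of polynomial stair preconditioners, and compared its members by their \texttt{gemv} counts. Their work raises the question of how small this count, and the resulting parallel time, can be for \emph{any} method. Even for stable dynamics, the stair family needs on the order of $N^2$ products in $N$ rounds in the worst case. Fast gradient methods for constrained OCPs~\cite{richter,patrinos} also take $N^2$ products. On model problems, SSOR-type preconditioners lower the iteration count from $N$ to $\sqrt N$~\cite{axelsson}, but each iteration is a sequential sweep, so that $N^{3/2}$ products take $N^{3/2}$ rounds. Sweeps can be cut into pieces to regain parallelism, at the expense of the preconditioner's quality~\cite{tabeart}.

We show that random sampling removes this conflict between work and parallelism, up to a factor $N^{o(1)}$. Throughout, the transition matrices are bounded and the state costs are uniformly smooth and strongly convex. We count operations on a single stage, namely products, gradients and proximal steps. The paper contributes:
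(1) A method that uses $N^{3/2+o(1)}$ operations in $N^{1+o(1)}$ rounds per digit of accuracy, for every block size, and that allows convex input constraints (Theorem~\ref{thm:upper}). About $\sqrt N$ processors thus reach the exponent for which stair PCG needs $N$;
(2) A proof that both exponents are optimal among all randomized algorithms, already for LQ problems, when the blocks are large (Theorem~\ref{thm:lower});
and (3) A proof that, for large blocks, a deterministic method with a fixed schedule of $W$ operations in $T$ rounds has $WT^3=\Omega(N^5)$ (Theorem~\ref{thm:static}). At its number of rounds, the method of~\cite{yang} is therefore essentially optimal in that class.

The closest earlier results concern finite sums. Our outer iteration is the mini-batch Katyusha method~\cite{katyusha}, with coordinates sampled in place of summands as in~\cite{hanzely}. Applied directly, it saves evaluations of the stage costs, but no products with the dynamics. We apply it to a Moreau envelope, in the spirit of~\cite{catalyst}, and evaluate the envelope on overlapping windows~\cite{shin}, using the decay argument of~\cite{demko}. The new step is to choose the smoothing and the preconditioner so that the windows can be sampled and solved recursively. The lower bounds build on the direct sums of~\cite{lan,woodworth}, the reduction to Krylov methods of~\cite{chewi,dem}, and the resisting oracles of~\cite{nemirovski,woodworth}. For a matrix that is accessed as a whole, randomization does not improve the worst-case product count~\cite{dem}. Our gain comes from access to the individual blocks.

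\section{Preliminaries}
\subsection{Block tridiagonal systems and chain problems}
Consider the OCP\footnote{\textit{Notation:} $\norm{\cdot}$ is the Euclidean or spectral norm, $\ip{x}{y}_G=x\tp Gy$ and $\norm{x}_G^2=\ip{x}{x}_G$. The convex conjugate of $q$ is $q^*$, and $\nabla_k g$ is block $k$ of $\nabla g$. The root mean square (RMS) of a random vector $e$ is $(\E\norm{e}^2)^{1/2}$. Arithmetic is exact.}
\begin{equation}\label{eq:ocp}
\begin{aligned}
\min_{\xi,u}\quad&\textstyle\sum_{k=1}^N \big(q_k(\xi_k)+r_k(u_k)\big)\\
\text{s.t.}\quad&\xi_k=F_{k-1}\xi_{k-1}+B_ku_k+c_k,
\end{aligned}
\end{equation}
where $\xi_k\in\R^n$ and $\xi_0=0$, the initial state being absorbed in $c_1$. Each $q_k$ is $\mu$-strongly convex and, after scaling, has a $1$-Lipschitz gradient. Each $r_k$ is proper, closed and strongly convex. It may take the value $+\infty$, which encodes input constraints. The dynamics define a block bidiagonal matrix, shown here for $N=3$:
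\begin{equation}
S=\begin{bmatrix}I&&\\-F_1&I&\\&-F_2&I\end{bmatrix}.
\end{equation}
By Fenchel duality, the multipliers $x=(x_1,\dots,x_N)$ minimize
\begin{equation}\label{eq:dual}
\underbrace{\textstyle\sum_k q_k^*\big((S\tp x)_k\big)-c\tp x}_{g(x)}
+\textstyle\sum_k\underbrace{r_k^*(-B_k\tp x_k)}_{f_k(x_k)}.
\end{equation}
States and inputs are recovered by the Lipschitz maps $\xi_k=\nabla q_k^*((S\tp x)_k)$ and $u_k=\nabla r_k^*(-B_k\tp x_k)$. The latter always satisfies the input constraints.

In the LQ case with weights $Q_k$ and $R_k$, minimizing~\eqref{eq:dual} means solving a system with the block tridiagonal matrix
\begin{equation}\label{eq:schur}
A=SQ\iv S\tp+V,\qquad V_k=B_kR_k\iv B_k\tp,
\end{equation}
where $Q$ and $V$ are block diagonal. This is the Schur complement used in~\cite{adabag,bu,yang}. We work with a slightly larger class, which is closed under restriction to a window of stages.

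\begin{definition}\label{def:chain}
A \emph{chain problem} with horizon $N$ and constant $\Gamma\ge1$ is to minimize $J(x)=g(x)+\sum_{k=1}^Nf_k(x_k)$, where
\begin{enumerate}
\item $\norm{F_jF_{j-1}\cdots F_i}\le\Gamma$ for all $i\le j$;
\item $g(x)-\frac12\norm{S\tp x}^2$ is convex, $\nabla g$ is $\Gamma$-Lipschitz, and $\nabla_kg$ depends only on $x_{k-1},x_k,x_{k+1}$;
\item each $f_k$ is proper, closed and convex.
\end{enumerate}
\end{definition}
The minimizer $x^\star$ exists and is unique because $S$ is invertible. If the transition matrices of~\eqref{eq:ocp} are bounded by $\Gamma_0$, then~\eqref{eq:dual} is a chain problem with $\Gamma=(1+\Gamma_0)^2/\mu$. This boundedness is what we mean by \emph{stable}. No decay or controllability is assumed.

\subsection{Matrix-free cost model}
\begin{definition}
An \emph{operation at stage $k$} is one product with $F_k$ or $F_k\tp$, one evaluation of $\nabla_kg$, or one proximal step $v\mapsto\arg\min_x\{tf_k(x)+\frac12\norm{x-v}^2\}$ with $t>0$. An algorithm proceeds in \emph{rounds}, and the arguments of an operation may depend only on results of earlier rounds. With $P$ processors, a round contains at most $P$ operations. The \emph{work} is the total number of operations.
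\end{definition}

Other computation is not charged. This strengthens the lower bounds, while our method needs only $\mathcal{O}(1)$ additions and scalings of $n$-vectors per operation on average. An algorithm has \emph{error $\varepsilon$} if it maps every starting point $x^0$ to some $\hat x$ with $\E\norm{\hat x-x^\star}^2\le\varepsilon^2\norm{x^0-x^\star}^2$. A \emph{halver} is an algorithm with error $\frac12$. Every call uses fresh random bits.

\begin{remark}\label{rmk:prox}
For~\eqref{eq:ocp}, a proximal step is a minimization over the single input $u_k$. For~\eqref{eq:schur}, it is a solve with $I+tV_k$. If every $\nabla f_k$ is $\nu$-Lipschitz, then $f_k$ can be moved into $g$, with $\Gamma+\nu$ in place of $\Gamma$, and no proximal step is needed. For diagonal weights and box constraints, the method then uses only \texttt{gemv}, vector arithmetic and clipping.
\end{remark}

\subsection{Proximal methods}
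We use the following standard facts.

\begin{lemma}\cite[Chs.~5, 6, 10]{beck}\label{lem:known}
Let $f$ be proper, closed and convex. Let $s$ be $\mu$-strongly convex with a $\Lambda$-Lipschitz gradient, and let $p$ minimize $s+f$.
\begin{enumerate}
\item A proximal gradient step of size $1/\Lambda$ multiplies the squared distance to $p$ by at most $1-\mu/\Lambda$.
\item Let $\mu=1$. One such step from $z$, followed by $h$ steps of the accelerated method V-FISTA, gives a point within distance $\sqrt{\Lambda+1}\,e^{-h/(2\sqrt\Lambda)}\norm{z-p}$ of $p$. Each step uses one gradient of $s$, one proximal map of $f$, and scalar coefficients that depend only on $\Lambda$.
\item The envelope $\varphi(z)=\min_x\{f(x)+\frac12\norm{x-z}^2\}$ is convex and has the same minimizers as $f$. Its gradient is $z$ minus the minimizing $x$, and is $1$-Lipschitz. Moreover,
\begin{multline*}
\tfrac12\norm{\nabla\varphi(w)-\nabla\varphi(z)}^2\\
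\le\varphi(w)-\varphi(z)-\ip{\nabla\varphi(z)}{w-z}.
\end{multline*}
\end{enumerate}
\end{lemma}

\section{Randomized multilevel preconditioning}\label{sec:method}
This section builds a halver for horizon $N$ from a halver for a shorter horizon. We first smooth the problem and precondition the result. We then show that each piece of the smoothed gradient comes from a short chain problem. Finally, we prove that a small random sample of pieces per iteration is enough.

Fix an integer $m\ge2$ with $m^2<N$, and let $\ell=\lceil N/m^2\rceil$. Split the stages into $m^2$ intervals $I_i$ of length at most $\ell$. Let $\Pi_i$ be the coordinate projection onto the stages in $I_i$.

\subsection{Smoothed problem and its preconditioner}
Define
\begin{align}
\varphi(z)&\coloneqq\min_x\big\{\ell^2\big(J(x)-J(x^\star)\big)+\tfrac12\norm{x-z}^2\big\},\label{eq:phi}\\
G&\coloneqq I+\ell^{-2}(SS\tp)\iv,\qquad M\coloneqq G\iv .\label{eq:G}
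\end{align}
The minimum of $\varphi$ is $\varphi(x^\star)=0$. Applying $G$ takes one forward and one backward substitution, hence fewer than $2N$ operations and rounds.

\begin{lemma}\label{lem:spectrum}
Let $L\coloneqq2\Gamma^2m^4$. Then
\begin{enumerate}
\item $\varphi(z)-\frac12\norm{z}_M^2$ is convex, so $\varphi(z)\ge\frac12\norm{z-x^\star}_M^2$.
\item $\norm{G}\le L$, and $\norm{\Pi_iG\Pi_i}\le L/m^2$ for every $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
The minimum of $\ell^2\norm{S\tp x}^2+\norm{x-z}^2$ over $x$ is $\norm{z}_M^2$. Hence $\ell^2\norm{S\tp x}^2+\norm{x-z}^2-\norm{z}_M^2$ is a nonnegative quadratic form in $(x,z)$, and is jointly convex. Add half of it to the convex function $\ell^2(J(x)-\frac12\norm{S\tp x}^2)$ and minimize over $x$. This gives Point 1).

Every block of $S\iv$ is zero, the identity or a transition matrix, so it has norm at most $\Gamma$. Therefore $\norm{S\iv}^2\le\Gamma^2N^2$ and $\norm{S\iv\Pi_i}^2\le\Gamma^2N\ell$. Point 2) follows from $N\le m^2\ell$.
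\end{proof}

The first bound in Point 2) will determine the iteration count. The second is smaller by the number of intervals, and it will control the variance of sampling.

\subsection{Local evaluation of the gradient}
\begin{lemma}\label{lem:local}
Let $\delta\in(0,1)$, $\Lambda=1+\Gamma\ell^2$ and $h=\lceil2\sqrt\Lambda\ln(10\Lambda^{3/2}/\delta)\rceil$. Suppose a halver is available for chain problems with constant $\Gamma$ and horizon at most $\ell+2h$. Given $z$ and $i$, calling it $\lceil\log_2(4\Lambda/\delta)\rceil$ times produces a vector $a_i(z)$ with
\begin{equation}\label{eq:local}
\E\norm{a_i(z)-\Pi_i\nabla\varphi(z)}^2\le\delta^2\norm{z-x^\star}^2 .
\end{equation}
Each operation in these calls costs one operation of the original problem.
\end{lemma}
\begin{proof}
Let $\hat I$ consist of the stages within distance $h$ of $I_i$. The function $s(x)=\ell^2g(x)+\frac12\norm{x-z}^2$ is $1$-strongly convex with a $\Lambda$-Lipschitz gradient. Let $p$ minimize $s+\ell^2\sum_kf_k$. Then $\nabla\varphi(z)=z-p$ and $\norm{z-p}\le\norm{z-x^\star}$. Let $\hat p$ minimize $s+\ell^2\sum_{k\in\hat I}f_k$ subject to $x_k=z_k$ outside $\hat I$.

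\emph{The local problem is a chain problem.} Divide it by $\ell^2$ and assign the term $\norm{x_k-z_k}^2/(2\ell^2)$ to $f_k$. A proximal step for this sum is a proximal step for $f_k$ with a different $t$ and $v$. Let $\hat S$ be the principal submatrix of $S$ on $\hat I$. With the outside stages fixed, $\norm{S\tp x}^2-\norm{\hat S\tp x_{\hat I}}^2$ is convex in $x_{\hat I}$. So Definition~\ref{def:chain} holds with the same $\Gamma$.

\emph{The point $z$ is a good start.} Let $p'$ equal $p$ on $\hat I$ and $z$ elsewhere. The optimality conditions on $\hat I$ and monotonicity of $\partial f_k$ give $\ip{\nabla s(\hat p)-\nabla s(p)}{\hat p-p'}\le0$. Thus
\begin{align*}
\norm{\hat p-p'}^2&\le\ip{\nabla s(\hat p)-\nabla s(p')}{\hat p-p'}\\
&\le\ip{\nabla s(p)-\nabla s(p')}{\hat p-p'}.
\end{align*}
Both $\norm{p-p'}$ and $\norm{z-p'}$ are at most $\norm{z-p}$. Hence $\norm{\hat p-p'}\le\Lambda\norm{z-p}$, and
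\begin{equation}\label{eq:start}
\norm{z-\hat p}\le2\Lambda\norm{z-p}.
\end{equation}

\emph{The two minimizers are close on $I_i$.} For the analysis only, run the method of Lemma~\ref{lem:known}, Point 2), from $z$ on both problems. A gradient couples only neighboring stages, and the proximal map acts stage by stage. After $j$ steps, the two runs therefore agree at all stages whose distance from the complement of $\hat I$ is at least $j$. After $h+1$ steps they still agree on $I_i$. With~\eqref{eq:start},
\[
\norm{\Pi_i(\hat p-p)}\le5\Lambda^{3/2}e^{-h/(2\sqrt\Lambda)}\norm{z-p}\le\tfrac\delta2\norm{z-p}.
\]

Now call the halver repeatedly on the local problem, starting from $z$. By~\eqref{eq:start}, its final output $\tilde p$ has RMS distance at most $\frac\delta2\norm{z-p}$ from $\hat p$. Take $a_i(z)=\Pi_i(z-\tilde p)$.
\end{proof}

\subsection{Sampled accelerated iteration}
Choose the parameters
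\begin{equation}\label{eq:parameters}
\theta=\frac1{3\Gamma m^2},\quad K=\Big\lceil\frac{12}{\theta}\Big\rceil,\quad\delta=\frac1{312\,m^2L}.
\end{equation}
A \emph{run} starts from $v_0=y_0=x^0$ and performs the iterations $t=0,\dots,K-1$, grouped into epochs of $m$ iterations. The reference point $w_t$ is $x^0$ in the first epoch. In each later epoch, it is the mean of the $y_t$ of the preceding epoch. All $m^2$ vectors $a_i(w_t)$ are computed once per epoch. Iteration $t$ draws $i_1,\dots,i_m$ independently and uniformly from $\{1,\dots,m^2\}$, and sets
\begin{equation}\label{eq:iteration}
\begin{aligned}
z_t&=\theta v_t+\tfrac1mw_t+(1-\theta-\tfrac1m)y_t,\\
d_t&=\sum_{i=1}^{m^2}a_i(w_t)+m\sum_{j=1}^m\big(a_{i_j}(z_t)-a_{i_j}(w_t)\big),\\
v_{t+1}&=v_t-\theta Gd_t,\qquad y_{t+1}=z_t-\theta^2Gd_t.
\end{aligned}
\end{equation}
The local problems of one iteration are solved concurrently. The run returns $\bar y=\frac1K\sum_{t<K}y_t$. Its analysis follows~\cite{katyusha}, with a different variance bound and with the errors~\eqref{eq:local} added.

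\begin{lemma}\label{lem:run}
A run satisfies $\E\varphi(\bar y)\le\frac12\varphi(x^0)$. Consequently, $\lceil\log_2(4L)\rceil$ consecutive runs form a halver.
\end{lemma}
\begin{proof}
Let $Z_t=\E\norm{v_t-x^\star}_M^2$ and $Z=\max_{t\le K}Z_t$. These are finite by~\eqref{eq:local} and induction. Write $d_t=\bar d_t+e_t$, where $\bar d_t$ is formed with $\Pi_i\nabla\varphi$ in place of $a_i$.

\emph{Error.} We have $y_{t+1}=\theta v_{t+1}+\frac1mw_t+(1-\theta-\frac1m)y_t$. So $z_t$ and $w_t$ are convex combinations of $v_0,\dots,v_t$ with deterministic weights, and their RMS distance from $x^\star$ is at most $\sqrt{LZ}$. The coefficients in $d_t$ have absolute sum $3m^2$. By~\eqref{eq:local},
\begin{equation}\label{eq:error}
(\E\norm{e_t}_G^2)^{1/2}\le3m^2L\delta\sqrt Z=\sqrt Z/104.
\end{equation}

\emph{Variance.} Condition on the past and drop the index $t$. Put $a=\nabla\varphi(z)$, $\Delta=a-\nabla\varphi(w)$ and $\beta=\varphi(w)-\varphi(z)-\ip{a}{w-z}$. Then $\E\bar d=a$. By independence and Lemmas~\ref{lem:spectrum} and~\ref{lem:known},
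\begin{equation}\label{eq:variance}
\E\norm{\bar d-a}_G^2\le m\sum_i\norm{\Pi_i\Delta}_G^2\le\frac Lm\norm{\Delta}^2\le\frac{2L}m\beta.
\end{equation}

\emph{One iteration.} Smoothness of $\varphi$ and the updates give
\begin{align*}
\varphi(y^+)&\le\varphi(z)-\theta^2\ip{a}{d}_G+\tfrac12\theta^4L\norm{d}_G^2,\\
\tfrac12\norm{v^+-x^\star}_M^2&=\tfrac12\norm{v-x^\star}_M^2+\theta\ip{d}{x^\star-v}+\tfrac{\theta^2}2\norm{d}_G^2.
\end{align*}
Add these. Since $\theta^2L=\frac29$, the terms in the $G$ inner product sum to at most
\[
\theta^2\big(\tfrac34\norm{d}_G^2-\ip{a}{d}_G\big)\le\theta^2\norm{d-a}_G^2 .
\]
By~\eqref{eq:variance}, the right side has expectation at most $\beta/m+2\theta^2\E\norm{e}_G^2$. Next, the identity $\theta(z-v)=\frac1m(w-z)+(1-\theta-\frac1m)(y-z)$, convexity and $\varphi(x^\star)=0$ give
\[
\varphi(z)+\theta\ip{a}{x^\star-v}+\tfrac\beta m\le\tfrac1m\varphi(w)+(1-\theta-\tfrac1m)\varphi(y).
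\]
Take total expectations. By~\eqref{eq:error} and the Cauchy--Schwarz inequality, $\theta\E\ip{e}{x^\star-v}+2\theta^2\E\norm{e}_G^2\le\theta Z/52$. With $Y_t=\E\varphi(y_t)$, we obtain
\begin{multline}\label{eq:step}
Y_{t+1}+\tfrac12Z_{t+1}\le(1-\theta-\tfrac1m)Y_t\\+\tfrac1m\E\varphi(w_t)+\tfrac12Z_t+\theta Z/52.
\end{multline}

\emph{Summation.} Fix $s\le K$. Convexity gives $\sum_{t<s}\E\varphi(w_t)\le mY_0+\sum_{t<s}Y_t$. Also $\frac12Z_0\le Y_0$ and $\theta K\le13$. Summing~\eqref{eq:step} yields
\[
\tfrac12Z_s+\theta\textstyle\sum_{t<s}Y_t\le3Y_0+\tfrac14Z.
\]
Maximizing over $s$ shows $Z\le12Y_0$. Then $s=K$ gives $\E\varphi(\bar y)\le6Y_0/(\theta K)\le Y_0/2$. The second claim follows from $\frac1{2L}\norm{z-x^\star}^2\le\varphi(z)\le\frac12\norm{z-x^\star}^2$.
\end{proof}

\section{Time complexity analysis}
In this section, we apply the construction recursively and bound its cost. We then prove a lower bound for all algorithms, and a stronger one for fixed schedules. Table~\ref{tab:summary} collects the results.

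\begin{table}[t]
\centering
\caption{Worst-case cost for fixed $\Gamma$, logarithms omitted. The lower bounds require large blocks.}
\label{tab:summary}
\begin{tabular}{lcc}
\toprule
Method&Work&Rounds\\
\midrule
Stair PCG (LQ problems)&$N^2$&$N$\\
Accelerated proximal gradient&$N^2$&$N$\\
Theorem~\ref{thm:upper}&$N^{3/2+o(1)}$&$N^{1+o(1)}$\\
\midrule
Any algorithm&$\Omega(N^{3/2})$&$\Omega(N)$\\
Deterministic, fixed schedule&$\Omega(N^5/T^3)$&$T$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Complexity of the recursion}
Up to logarithms, one level divides the horizon by $m^2$ and makes $m^3$ calls, of which only $m^2$ are consecutive. This is the source of the exponents $\frac32$ and $1$.

\begin{theorem}\label{thm:upper}
Fix $\Gamma$. Let $N\ge3$ and $0<\varepsilon\le\frac12$, and put $\alpha_N=\exp(C\sqrt{\ln N\ln\ln N})$ for a suitable $C=C(\Gamma)$. A randomized algorithm solves all chain problems with horizon $N$ and constant $\Gamma$, of any block size, with error $\varepsilon$ and
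\[
\text{work}\le\alpha_NN^{3/2}\ln\tfrac1\varepsilon,\qquad
\text{rounds}\le\alpha_NN\ln\tfrac1\varepsilon .
\]
On $P$ processors it takes at most $\alpha_N(N+N^{3/2}/P)\ln\frac1\varepsilon$ rounds.
\end{theorem}
\begin{proof}
Let $\gamma=C_0\Gamma\ln(2\Gamma N)$ with a large absolute constant $C_0$. Use the same
\[
m=\big\lceil\max\{\gamma,\ \exp\sqrt{\ln N\ln\gamma}\}\big\rceil
\]
at all levels. We show by induction on $j$ that every horizon $H\le\min\{N,m^{2+j}\}$ has a halver with work at most $c_jH^{3/2}$ and at most $c_jH$ rounds, where $c_j=(2\gamma^4)^j\gamma^3m^4$.

Let $H\le m^2$. Since $\norm{S\iv}\le\Gamma H$, the function $g$ is $(\Gamma H)^{-2}$-strongly convex. By Lemma~\ref{lem:known}, $\lceil2\Gamma^3H^2\rceil$ proximal gradient steps form a halver. Its work and its number of rounds are at most $6\Gamma^3H^3\le c_0H$.

For $H>m^2$, use Section~\ref{sec:method} with $H$ in place of $N$. Then $\ell\le2H/m^2$, and $L$, $\Lambda$ and $1/\delta$ are bounded by fixed powers of $2\Gamma N$. For $C_0$ large enough, Lemmas~\ref{lem:local} and~\ref{lem:run} give the following counts.
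\begin{itemize}
\item At most $\gamma m^3$ vectors $a_i$ are computed, in at most $\gamma m^2$ consecutive batches.
\item Each takes at most $\gamma$ calls of a halver whose horizon is at most $\gamma H/m^2\le H/m$.
\item All applications of $G$ take at most $\gamma m^2H$ operations and rounds in total.
\end{itemize}
By the induction hypothesis,
\begin{align*}
\text{work}&\le\gamma^2m^3c_{j-1}(\gamma H/m^2)^{3/2}+\gamma m^2H\le c_jH^{3/2},\\
\text{rounds}&\le\gamma^2m^2c_{j-1}(\gamma H/m^2)+\gamma m^2H\le c_jH.
\end{align*}
Horizon $N$ is reached with $j\le\ln N/\ln m$, and then $\ln c_j=\mathcal{O}(\sqrt{\ln N\ln\gamma}+\ln\gamma)$. Repeating the halver $\lceil\log_2(1/\varepsilon)\rceil$ times gives error $\varepsilon$. Finally, a round with $w$ operations can be executed in $\lceil w/P\rceil$ rounds on $P$ processors.
\end{proof}

\begin{remark}
The preconditioner $G$ is sequential, but its cost at each level is added to that of the recursive calls rather than multiplied with it. The method also computes no inner products, so it needs no global reductions.
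\end{remark}

\subsection{Lower bound for all algorithms}
Call a system $Ax=c$ of the form~\eqref{eq:schur} an \emph{orthogonal LQ problem} if $Q=I$ and all $F_k$ are orthogonal. It is a chain problem with $\Gamma=4$. We always start it from $x^0=0$. The next lemma adapts the reduction of~\cite{chewi,dem}.

\begin{lemma}\label{lem:haar}
For every integer $s\ge1$ and $\eta\in(0,1)$, there are a random symmetric matrix $\Theta$ and a random vector $b\ne0$, of dimension polynomial in $s$ and $1/\eta$, with the following properties. All realizations of $(\Theta,b)$ are orthogonally equivalent. Suppose an algorithm receives $b$, submits at most $s$ vectors to the oracle $v\mapsto((\cos\Theta)v,(\sin\Theta)v)$, and returns at most $s$ vectors. Let $t$ be the possibly random number of rounds in which it uses the oracle. With probability at least $1-\eta$, every returned vector $\hat u$ satisfies
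\[
\norm{\hat u-u}\ge\tfrac14e^{-\omega(t+1)}\norm{u}
\]
for all $\omega>0$ and all multiples $u$ of $(I\cosh\omega-\cos\Theta)\iv b$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:haar}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $N\ge16$ and $0<\varepsilon\le10^{-2}$. Suppose a randomized algorithm has error $\varepsilon$ on all orthogonal LQ problems with horizon $N$ and block size $n$, and takes at most $T$ rounds on $P$ processors. If $n$ exceeds a fixed polynomial in $N$, $P$ and $T$, then
\[
T\ge\tfrac1{28}\big(N+N^{3/2}/P\big)\ln\tfrac1\varepsilon .
\]
This holds even if $c$ and all $V_k$ are given explicitly.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:haar} with $s=4PT+N$ and $\eta=1/(10N)$. In this proof, a \emph{component} has variables $(u_k,v_k)$ at every stage, and its dynamics at each stage are either $I$ or
\[
U=\begin{bmatrix}\cos\Theta&-\sin\Theta\\\sin\Theta&\cos\Theta\end{bmatrix}.
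\]
Every $V_k$ equals $\nu I$ on $v_k$. We first compute the solution in the limit $\nu\to\infty$, where $v_k=0$. A stage with $F_k=U$ then contributes
\[
\norm{u_k}^2+\norm{u_{k+1}}^2-2u_k\tp(\cos\Theta)u_{k+1}
\]
to $x\tp Ax$. Entries of $V$ and $c$ that are not specified are zero, and unused coordinates have $F_k=I$. By orthogonality, an operation at stage $k$ needs at most one product with $F_k$ or $F_k\tp$ and one with $F_{k-1}$, in the same round.

\emph{Rounds.} Take one component with all $F_k=U$. Let $V_1=I$ on $u_1$, and let $c_k=\sin(\frac{\pi k}{N+1})b$ on $u_k$. The limiting matrix has diagonal blocks $2I$ and off-diagonal blocks $-\cos\Theta$, so
\[
u_k^\star=\sin(\tfrac{\pi k}{N+1})\big(2I-2\cos(\tfrac\pi{N+1})\cos\Theta\big)\iv b.
\]
Lemma~\ref{lem:haar} applies to every $u_k^\star$, with $\sinh\omega=\tan\frac\pi{N+1}\le\frac4N$. Hence, with probability at least $0.9$,
\begin{equation}\label{eq:lower}
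\norm{\hat x-x^\star}\ge\tfrac14e^{-\bar\omega(\bar t+1)}\norm{x^\star},
\end{equation}
where $\bar\omega=4/N$ and $\bar t=T$.

\emph{Work.} Take a direct sum of components $j=1,\dots,\lfloor N/2\rfloor$ with independent pairs $(\Theta,b)$. Component $j$ has $F_j=U$ and $F_k=I$ for $k\ne j$. Put $\sigma=1/(N-j)$. Let $V_j=\sigma I$ on $u_j$, and let the right-hand side be $b$ on both $u_j$ and $u_{j+1}$.

Minimizing over the other stages makes $u_k=u_j$ for $k<j$, and makes $u_k$ decrease linearly from $u_{j+1}$ to $u_{N+1}=0$. The latter stages contribute $\sigma\norm{u_{j+1}}^2$. Therefore
\[
u_j^\star=u_{j+1}^\star=\big((1+\sigma)I-\cos\Theta\big)\iv b,
\]
and every $u_k^\star$ is a multiple of this vector. Here $\cosh\omega=1+\sigma$, so $\omega\le\sqrt{2\sigma}\le2/\sqrt N$. Rescale each right-hand side by a deterministic factor so that each component's solution has norm one.

Let $t_j$ count the rounds that use the oracle of component $j$. Then $\sum_jt_j\le2PT$, so the mean of the $t_j$ is at most $5PT/N$. Apply Lemma~\ref{lem:haar} to each component, regarding the others as part of the algorithm's randomness. A union bound and Jensen's inequality for the squared errors give~\eqref{eq:lower} again, with $\bar\omega=2/\sqrt N$ and $\bar t=5PT/N$.

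\emph{Conclusion.} The solution for finite $\nu$ tends to the limiting one, uniformly over the orthogonally equivalent realizations. Since $\sqrt{0.9}/4>\frac15$, a large finite $\nu$ gives $\varepsilon\ge\frac15e^{-\bar\omega(\bar t+1)}$ in both constructions. With $\bar\omega\le\frac12$ and $\varepsilon\le10^{-2}$, this implies $\bar\omega\bar t\ge\frac12\ln\frac1\varepsilon$. Thus $8T\ge N\ln\frac1\varepsilon$ and $20T\ge(N^{3/2}/P)\ln\frac1\varepsilon$. Add the two.
\end{proof}

\subsection{Lower bound for fixed schedules}
An algorithm has a \emph{fixed schedule} if the stages at which it operates in each round do not depend on the problem data. The vectors it submits may depend on all earlier results. PCG with a prescribed iteration count is of this kind when it is combined with block Jacobi, polynomial stair or sweep preconditioners applied block by block.

\begin{theorem}\label{thm:static}
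Let $N\ge10^4$. Suppose a deterministic algorithm with a fixed schedule, work $W$ and $T$ rounds has error $10^{-3}$ on all orthogonal LQ problems with horizon $N$ and block size $n$. If $n$ exceeds a fixed polynomial in $N$, $W$ and $T$, then
\[
WT^3\ge c_*N^5
\]
for an absolute constant $c_*>0$. This holds even if an operation at stage $k$ may apply any function of $V_k$, such as the inverse of the diagonal block of $A$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:static}.
\end{proof}

Such an algorithm needs work $N^{2-o(1)}$ to finish in $N^{1+o(1)}$ rounds. On $\sqrt N$ processors it needs $\Omega(N^{9/8})$ rounds, against $N^{1+o(1)}$ in Theorem~\ref{thm:upper}. No choice of weights, order or coefficients in a polynomial preconditioner can close this gap.

\subsection{Comparison with direct methods}
Suppose each operation takes $\mathcal{O}(n^2)$ floating point operations, as in the last case of Remark~\ref{rmk:prox} with $\mathcal{O}(n)$ inputs. Theorem~\ref{thm:upper} then gives $N^{3/2+o(1)}n^2$ of them per digit. This is below the $Nn^3$ of block Cholesky factorization once $n\ge N^{1/2+c}$, for fixed $c>0$ and large $N$. The worst-case bound for stair PCG is below it only when $n\gg N$. Logarithmic-depth factorizations~\cite{schwan} do not contradict Theorem~\ref{thm:lower}, because they operate on whole blocks, and reading one block takes $n$ products.

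\section{Conclusion}
For stable dynamics, well-conditioned state costs and large blocks, the matrix-free parallel time of optimal control is $(N+N^{3/2}/P)\log(1/\varepsilon)$, up to a factor $N^{o(1)}$. Convex input constraints do not change these exponents, and deterministic fixed schedules cannot attain both of them.

The results are asymptotic. The factor $\alpha_N$ is large, and we make no claim about speed at the horizons used in practice. Future work includes removing this factor, treating unstable dynamics and hard state constraints, and deciding whether a deterministic method can match Theorem~\ref{thm:upper} by adapting its schedule to the data.

\appendices
\section{Proof of Lemma~\ref{lem:haar}}\label{app:haar}
\begin{proof}
Let $p=4s+2$ and $d=\lceil4sp/\eta\rceil$. Let $\Theta_0$ be diagonal with eigenvalues $\vartheta_j=2\pi j/p$ for $0\le j<p$, each of multiplicity $d$. Let $b_0$ have a unit component in each eigenspace. Take $\Theta=O\tp\Theta_0O$ and $b=O\tp b_0$, where $O$ is a Haar-distributed orthogonal matrix.

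\emph{Revealing $O$.} We sample $O$ only as the algorithm needs it. At any time it is known on a subspace $X$, initially spanned by $b$. Conditionally on the past, it is a uniformly random isometry from $X^\perp$ onto $(OX)^\perp$.

Suppose a submitted or returned vector has a nonzero component in $X^\perp$. The direction of its image can be generated by projecting a fresh standard Gaussian vector onto $(OX)^\perp$. This enlarges $OX$ by that Gaussian vector. Once all vectors $v$ of a round have been treated, add $(\cos\Theta_0)Ov$ and $(\sin\Theta_0)Ov$ to $OX$ and sample their preimages, which are the answers.

At most $2s$ Gaussian vectors are used, and we may draw $2s$ of them in advance. Let $\mathcal{Z}$ be spanned by their components in the eigenspaces of $\Theta_0$. This subspace is invariant under $\Theta_0$. By induction over the rounds, every returned vector satisfies
\[
O\hat u\in\chi(\Theta_0)b_0+\mathcal{Z}
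\]
for some trigonometric polynomial $\chi$ of degree at most $t\le s$.

In each eigenspace, the projection of $b_0$ onto $\mathcal{Z}$ has expected squared norm $2s/d$. By Markov's inequality, all $p$ of these squared norms are at most $\frac12$ with probability at least $1-\eta$. On this event, projecting onto $\mathcal{Z}^\perp$ shows, for every function $\psi$, that
\begin{equation}\label{eq:approx}
\norm{\hat u-\psi(\Theta)b}^2\ge\tfrac12\textstyle\sum_j|\chi(\vartheta_j)-\psi(\vartheta_j)|^2.
\end{equation}

\emph{Approximation.} Let $\psi(\vartheta)$ be a multiple of $1/(\cosh\omega-\cos\vartheta)$, and put $\rho=e^{-\omega}$. Then $\psi$ is a multiple of the Poisson kernel $\sum_{k\in\mathbb{Z}}\rho^{|k|}e^{\mathrm{i}k\vartheta}$. Its discrete Fourier coefficients on the $p$ nodes are proportional to $\rho^k+\rho^{p-k}$ for $0\le k<p$. The squares of these numbers sum to at most $4\Sigma$, where $\Sigma=\sum_{k=0}^{p-1}\rho^{2k}$.

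The coefficients of $\chi$ vanish for $t<k<p-t$. This range contains at least $p/2$ indices, so the squares in it sum to at least $\rho^{2(t+1)}\Sigma/2$. By Parseval's identity, the right side of~\eqref{eq:approx} is at least $\frac1{16}\rho^{2(t+1)}\norm{\psi(\Theta)b}^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:static}}\label{app:static}
\begin{proof}
We build a grid whose rows the schedule discovers slowly, although the solution is spread over all of them. Theorem~\ref{thm:lower} with $P=W$ gives $T\ge N/5$. Put
\[
\tau=2\lceil1000T/N\rceil,\quad h=\lfloor N/2000\rfloor,\quad R=\lfloor N/400\rfloor .
\]
Since $\tau=\mathcal{O}(T/N)$, it suffices to derive a contradiction from $18000\,W\tau^3\le N^2$.

\emph{1) Splitting the schedule.} Let $\Omega$ be the set of pairs $(t,k)$ such that round $t$ contains an operation at stage $k$. Write $(t,k)\prec(t',k')$ if $t<t'$ and $|k-k'|\le t'-t$. As in the Erd\H{o}s--Szekeres covering argument~\cite{acp}, remove $\prec$-chains with more than $h$ points as long as possible. Call them \emph{long}, and let $\Omega_0$ be the remainder. The number $a$ of long chains is at most $2000W/N$, so
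\begin{equation}\label{eq:few}
9a\tau^3\le N.
\end{equation}
Define the \emph{level} of any pair $(t,k)$ as $\lfloor t/\tau\rfloor$ plus the largest size of a chain in $\Omega_0$ that strictly precedes it. Levels are nondecreasing along $\prec$, and they increase strictly after a point of $\Omega_0$. On $\Omega$ they are at most $h+T/\tau\le N/1000$.

\emph{2) Marking cells.} Divide the first $C\tau$ stages into $C=\lfloor N/\tau\rfloor$ cells of length $\tau$. We have $C\tau\ge N/2$, and $3a\le C/2$ by~\eqref{eq:few}.

Extend each long chain to a path, defined for all $t\ge0$, that moves by at most one stage per round. Its level increases at least once in every $\tau$ rounds. For each $j$, place three markers: on the cell where the path first has level at least $j$, and on the two adjacent cells. Clip their positions to $[1,C]$. These markers cover every cell that contains a point of the chain with level $j$, and each moves by at most one cell from $j$ to $j+1$.

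We now make the $3a$ markers distinct. For each $j$, sort their positions as $y_1\le\dots\le y_{3a}$ and set
\[
y_i'=\max_{l\le i}(y_l+i-l),\qquad y_i''=\min\{y_i',\,C-3a+i\}.
\]
The $y_i''$ are distinct, lie in $[1,C]$, and still move by at most one from $j$ to $j+1$. They also cover the $y_i$. Indeed, by induction on $i$, all integers in $[y_i,y_i']$ occur among $y_1',\dots,y_i'$. The positions lowered by the minimum then fill a final interval of $[1,C]$, which contains all their former values up to $C$.

Call the cells $y_i''$ \emph{marked at $j$}. Let $E_j$ consist of the stages $k\equiv j\pmod2$ in the unmarked cells. Every $E_j$ has the same size $e=(C-3a)\tau/2\ge N/8$.

Let $\Delta_j(k)=|E_{j+1}\cap[1,k]|-|E_j\cap[1,k]|$. At most one marker crosses a cell boundary in each direction, so $|\Delta_j|\le\tau$ everywhere. Outside the cells marked at $j$ and their neighbors, $|\Delta_j|\le1$. By~\eqref{eq:few},
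\begin{equation}\label{eq:discrepancy}
\textstyle\sum_k\Delta_j(k)^2\le N+9a\tau^3\le2N.
\end{equation}

\emph{3) The instance.} Call the first $R$ coordinates of each stage \emph{rows} $0,\dots,R-1$, and call the others \emph{spare}. Take $F_k=I$ and
\[
x_k\tp V_kx_k=\textstyle\sum_{j\le R-2:\ k\in E_j}(x_{k,j}-x_{k,j+1})^2 .
\]
By the parity condition, $V_k$ couples disjoint pairs of rows. Let $c$ equal $1/e$ on row $0$ at the stages in $E_0$, and zero elsewhere.

\emph{4) Few rows are reached.} Initially, only row $0$ is \emph{active}, at every stage. In each round, active rows stay active and spread to the neighboring stages. In addition, row $j+1$ becomes active at stage $k$ in round $t$ if $(t,k)\in\Omega$, $k\in E_j$, and row $j$ was already active there. The active rows at a stage always form an initial segment. An operation whose arguments are supported on active and spare coordinates has a result with the same property after that round.

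If row $j$ ever becomes active, there is a chain $p_0\prec\dots\prec p_{j-1}$ in $\Omega$ with the stage of $p_i$ in $E_i$. By induction, $p_i$ has level at least $i$. Indeed, if its level is exactly $i$, then it lies on no long chain, by the construction of $E_i$. It then lies in $\Omega_0$, and the level increases after it. Hence at most $N/1000+2\le R/2$ rows ever become active.

\emph{5) Hiding the coordinates.} Change basis at each stage $k$ by an orthogonal matrix $O_k$, so that $F_k=O_{k+1}O_k\tp$. We choose the columns of $O_k$ while the deterministic algorithm runs, starting with the column of row $0$.

In each round, first fix the next $W$ spare columns at every stage, so that the fixed columns span all vectors submitted there. Then fix the columns of the newly active rows arbitrarily. By Step 4), the answers depend only on fixed columns. Treat the output like a submitted vector, and complete each $O_k$ at the end. This is possible if $n\ge R+(T+1)W$.

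The result is an orthogonal LQ problem on which the output, in the coordinates of Step 3), vanishes on at least $R/2$ rows.

\emph{6) All rows matter.} Let $x=A\iv c$, and let $\bar x_j$ be the mean of row $j$ over $E_j$. Then $x\tp Ax=c\tp x=\bar x_0$. The test vector $y_{k,j}=(N+1-k)/N$ on the $R$ rows has $c\tp y\ge\frac1{16}$ and $y\tp Ay=R/N$. Hence
\begin{equation}\label{eq:energy}
\bar x_0\ge\frac{(c\tp y)^2}{y\tp Ay}\ge\frac N{256R}.
\end{equation}
Summation by parts gives
\begin{multline*}
e(\bar x_{j+1}-\bar x_j)=\textstyle\sum_{k\in E_j}(x_{k,j+1}-x_{k,j})\\
+\textstyle\sum_{k<N}\Delta_j(k)(x_{k,j+1}-x_{k+1,j+1}).
\end{multline*}
The squares of the differences on the right, over all $j$, are distinct terms of $x\tp Ax$. By~\eqref{eq:discrepancy}, for each $j$ their coefficients in $\bar x_{j+1}-\bar x_j$ have squares summing to at most $(e+2N)/e^2\le136/N$. The Cauchy--Schwarz inequality and~\eqref{eq:energy} give
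\[
|\bar x_j-\bar x_0|^2\le\frac{136R}N\bar x_0\le136\cdot256\,\frac{R^2}{N^2}\,\bar x_0^2\le\frac{\bar x_0^2}4 .
\]
So every row has squared norm at least $e\bar x_0^2/4\ge N\bar x_0^2/32$. On the other hand, $\norm{S\iv}\le N$ and~\eqref{eq:energy} give $\norm{x}^2\le N^2\bar x_0\le256NR\,\bar x_0^2$. An output that vanishes on $R/2$ rows therefore has relative error at least $1/128>10^{-3}$, a contradiction.
\end{proof}

\end{document}
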